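\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\class}[1]{\ensuremath{\mathbb{#1}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\dfa}{\textsc{dfa}}
\newcommand{\fdfa}{\textsc{fdfa}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\id}{\mathit{id}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{The Query Complexity of Regular $\omega$-Languages\\
with an Informative Right Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\omega$-language with an informative right congruence has a canonical
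minimal automaton, as a regular language of finite words does. If it is also
respective of its right congruence, then the period of a positive example
eventually labels a loop of that automaton. Do these properties allow the
language to be learned from membership and equivalence queries?

We prove unconditional lower bounds in terms of the size of the target. A
learner whose hypotheses are deterministic acceptors or families of \dfa s needs
$2^{n^{\Omega(1)}}$ queries, or a hypothesis that large, to learn informative
and respective co-B\"uchi, parity or Muller languages of size $n$. For
transition tables the bound is $n^{\Omega(\log n)}$. For informative B\"uchi and
parity languages the first bound holds even for nondeterministic hypotheses.
If the cost may also depend on the length of the counterexamples, the answer is
reversed. Given $n$, a computationally unbounded learner can then learn each of
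these classes with polynomially many proper queries of polynomial size.
\end{abstract}

\section{Introduction}

The algorithm $L^*$ learns a regular language by discovering the classes of its
right congruence~\cite{Angluin87}. The same plan works for weak regular
$\omega$-languages~\cite{MalerPnueli95}, but in general the right congruence of
an $\omega$-language has too few classes to carry an acceptor. Angluin and
Fisman~\cite{AF18} singled out the languages for which it has enough. These form
the classes \class{IB}, \class{IC}, \class{IP}, \class{IM} and \class{IT}, one
for each of the B\"uchi, co-B\"uchi, parity, Muller and transition-table
conditions. They also noticed a second obstacle: the period of a positive
example may have to be read several times before the automaton closes a loop.
Excluding this gives the \emph{respective} classes \class{RB}, \class{RC},
\class{RP}, \class{RM} and \class{RT}. They proposed both restrictions as a
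possible route to efficient learning.

We ask whether these ten classes can be learned as regular languages are. The
hypotheses of $L^*$ are never larger than the target. So as long as each
counterexample has length polynomial in the sizes of the hypothesis and the
target, the whole interaction is polynomial in the size of the target. We show
that nine of the ten classes have no learner with this property whose hypotheses
are deterministic acceptors or families of \dfa s (Theorem~\ref{thm:lower} and
Table~\ref{tbl:bounds}). This needs no complexity assumption, and the learner
may be randomized and may ask about arbitrarily long words. The tenth class,
\class{RB}, is left open.

\begin{table}[h]
\centering
\begin{tabular}{|l||l|c|}
\hline
Target class & Permitted hypotheses & $S(n)$\\ \hline\hline
\class{RC}, \class{RP}, \class{RM}, \class{IC}, \class{IM}
 & deterministic acceptors, \fdfa s & $2^{n^{c}}$\\
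\class{RT}, \class{IT} & deterministic acceptors, \fdfa s & $n^{c\log n}$\\
\class{IB}, \class{IP} & nondeterministic acceptors, \fdfa s & $2^{n^{c}}$\\
\hline
\end{tabular}
\caption{Learning targets of size $n$ takes more than $S(n)$ queries, or a
hypothesis of width at least $S(n)$. Here $c>0$ is a constant. A hypothesis may
use any of the five acceptance conditions.}
\label{tbl:bounds}
\end{table}

The proof starts from a language that has no small hypothesis. We construct a
random small target that agrees with this language on each fixed word with
overwhelming probability. The teacher can then answer as though the hard
language were the target. The Muller and transition-table cases take the most
work. A small table accepts few sets, so in our construction an accepting run
has to cover a whole component. A word that forces such a cover tends to reveal
where the run is, which would make the language easy. We use a coloring of the
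torus, and a random graph, to obtain covers that reveal too little.

Our second result marks the limit of the first. In Angluin's definition the cost
of a learner may depend on the longest counterexample received so far. A learner
can exploit this by submitting ever larger hypotheses, which draw ever longer
counterexamples. Under that accounting, and ignoring computation time, all ten
classes are learnable with polynomially many proper queries of polynomial size
(Theorem~\ref{thm:upper}). So for nine classes the dependence on the length of
the counterexamples is both sufficient and necessary. We do not settle whether
the \emph{running time} can be polynomial in these two parameters.

Section~\ref{sec:prelim} gives the definitions and discusses earlier work.
Section~\ref{sec:hard} introduces token systems, with a criterion for their
languages to be hard, and Section~\ref{sec:systems} provides systems that meet
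it. Section~\ref{sec:lower} builds the random targets and proves the lower
bounds. Section~\ref{sec:upper} proves the upper bound, and
Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $[i..j]$ for $\{i,\ldots,j\}$. A \emph{lasso} is an $\omega$-word
$uv^\omega$ presented by the pair $(u,v)$, and its length is $|u|+|v|$. Every
nonempty regular $\omega$-language contains a lasso. Logarithms are to base two.

\paragraph*{Automata and acceptors}
Deterministic automata are taken to be complete, and $\D(x)$ is the state that
$\D$ reaches on $x$. An \emph{acceptor} is an automaton with one of five
conditions. A B\"uchi (co-B\"uchi) condition is a set of states that must be
visited infinitely (finitely) often. A parity condition assigns numbers to
states, and the least recurring number must be odd. A Muller condition is an
explicit table of sets of states, which must list the set of recurring states. A
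transition-table condition does the same with transitions. In all five cases,
acceptance of a run depends only on its set of recurring transitions. The
\emph{size} of an acceptor is its number of states plus the number of entries in
its table, if it has one.

\paragraph*{Informative and respective languages}
For $L\subseteq\Sigma^\omega$ we have $x\sim_L y$ when $xw\in L\iff yw\in L$ for
all $w\in\Sigma^\omega$. Let $\class{X}$ be one of
$\class{B},\class{C},\class{P},\class{M},\class{T}$. The language $L$ is in
\class{IX} if it has a deterministic acceptor of the corresponding type whose
states are reachable and accept pairwise different languages. The states are
then the classes of $\sim_L$. The \emph{size} of $L$ in this class is the least
size of such an acceptor. The language is \emph{respective} if there is $n_0$
such that $xu^\omega\in L$ implies $xu^i\sim_L xu^{i+1}$ for all $i>n_0$ and all
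$x,u$. The class \class{RX} consists of the respective languages of
\class{IX}~\cite{AF18}.

\paragraph*{Families of DFAs}
An \fdfa~\cite{AF16} consists of a deterministic \emph{leading} automaton $\D$
and a \emph{progress} \dfa\ $\P_q$ for each state $q$ of $\D$. It accepts a pair
$(u,v)$ with $\D(u)=\D(uv)=q$ iff $\P_q$ accepts $v$. Other pairs are first
rewritten into this form. It is correct for $L$ if it accepts exactly the pairs
with $uv^\omega\in L$. The \emph{width} of an \fdfa\ is the number of leading
states times the largest number of states of a progress \dfa. The width of an
acceptor is its number of states, so our lower bounds do not charge a hypothesis
for its table.

\paragraph*{Query learning}
A \emph{membership query} asks whether a lasso is in the target. An
\emph{equivalence query} submits a hypothesis. If the hypothesis is correct the
learner has finished, and otherwise the teacher returns a lasso of its choice
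that the hypothesis misclassifies. The query is \emph{proper} if the hypothesis
is an acceptor of the relevant type for a language in the target class.

Maler and Pnueli~\cite{MalerPnueli95} learn the weak languages in polynomial
time. The algorithms of~\cite{Farzan08,AF16,LST24} go beyond that class. They
submit nondeterministic B\"uchi acceptors, \fdfa s, and deterministic B\"uchi or
co-B\"uchi acceptors, respectively, and each kind of hypothesis is covered by
the last row of Table~\ref{tbl:bounds}. The classes \class{IB}, \class{IC},
\class{IP} and \class{IM} are identifiable in the limit from polynomial time and
data~\cite{AFS20}. Bohn and L\"oding~\cite{BL21} showed that query learning of
informative languages is as hard as that of general deterministic acceptors.
Like them, we separate states by means of a fresh letter. Their reduction does
not itself give a lower bound, and does not concern the respective classes.
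Bohn, Li, L\"oding and Schewe~\cite{BLLS25} study the learning of \fdfa s, and
give a hardness result for fully saturated ones under the assumption
$\mathrm{P}\neq\mathrm{NP}$.

Our adversary is in the spirit of Angluin's approximate
fingerprints~\cite{Angluin90}. The hard languages descend from those by which
Kuperberg and Skrzypczak~\cite{KS15} separated good-for-games co-B\"uchi
automata from deterministic ones. The last system of Section~\ref{sec:systems}
is essentially theirs, and Iosti and Kuperberg~\cite{IK19} obtained such a
separation for non-counting languages. That choices of this kind can be resolved
by coin tosses is also known; see~\cite{CLW26}. We store a short list of tosses
in the target and reuse it forever. The upper bound combines halving by a
sampled majority~\cite{BCGKT96} with automata that are exact only on short
lassos, as studied by Dimitrova, Finkbeiner and Torfah~\cite{DFT19}.

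\section{$\omega$-Languages without small hypotheses}
\label{sec:hard}

A \emph{colored set} is a finite set $X$ of \emph{positions} with a color
$\col(p,q)$ for each ordered pair. We require that $\col(p,q)$ determines
$\col(q,p)$, and that a special color $\circ$ occurs exactly when $p=q$.

A \emph{token system} consists of a colored set, an alphabet $\Gamma$, and a set
$E$ of \emph{required edges}. Each letter $a$ acts on $X$ as a partial map
$p\mapsto p\cdot a$ that preserves colors, and so is injective. An \emph{edge}
is a pair $(p,a)$ for which $p\cdot a$ is defined. We think of a token at $p$ as
moving along this edge, or as dying if there is none. We write $P\cdot x$ for
the image of a set $P$ under a word $x$. The alphabet always includes the
following letters.
\begin{itemize}
\item The identity $\id$.
\item For $p\neq p'$, the \emph{move} $m_{p,p'}$. It sends $p$ to $p'$, fixes
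each $q\notin\{p,p'\}$ with $\col(p,q)=\col(p',q)$, and is undefined elsewhere.
\item For each position $p$ and color $\sigma$, the \emph{eraser}
$e_{p,\sigma}$. It is undefined on those $q$ with $\col(p,q)=\sigma$ and fixes
all other positions. In particular $e_{p,\circ}$ kills only the token at $p$.
\end{itemize}
Thus if two tuples of distinct positions have the same colors and differ in one
entry, some move sends the first to the second. The edges $(p,e_{p,\sigma})$
with $\sigma\neq\circ$ are called \emph{guard edges}.

A \emph{thread} of $a_1a_2\cdots\in\Gamma^\omega$ is a sequence
$(p_t)_{t\geq t_0}$, for some $t_0$, with $p_{t+1}=p_t\cdot a_{t+1}$. It is
\emph{covering} if it takes each required edge infinitely often.

\begin{proposition}\label{prop:unique}
If a thread takes each guard edge infinitely often, then every thread of the
same word eventually coincides with it.
\end{proposition}

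\begin{proof}
Let $(p_t)$ be the given thread and $(q_t)$ another. Once both are defined,
$\col(p_t,q_t)$ is a constant $\sigma$. If $\sigma\neq\circ$, then the second
token dies when the first takes an edge $(p,e_{p,\sigma})$. So $\sigma=\circ$.
\end{proof}

All lower bounds use the alphabet $\Sigma=\{0,1,\$\}$. We number the letters of
$\Gamma$ from $1$ to $g$, with $\id$ last, and encode the $i$-th letter as
$0^{i-1}1$. Writing $\enc{w}$ for the encoding of $w$, the \emph{language of the
system} is
\[
K=\{\enc{w} \mid w\in\Gamma^\omega \text{ has a covering thread}\}
\subseteq\Sigma^\omega .
\]
It is regular, since an acceptor can guess the thread. The next definition
describes systems in which a small deterministic automaton cannot keep track of
the surviving tokens.

\begin{definition}[spread]\label{def:spread}
A token system is \emph{$S$-spread} if there are numbers $1\leq h\leq b\leq|X|$
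and one or more nonempty families $\F_i$ of $h$-element subsets of $X$, called
\emph{formations}, such that:
\begin{enumerate}
\item[(a)] For all $i$ and $P,P'\in\F_i$ there is a word $x$ of length at most
$|X|$ with $P\cdot x=P'$.
\item[(b)] For all $i$, every set of $b$ positions contains a member of $\F_i$,
and $|\F_i|\geq S\binom{b}{h}$.
\item[(c)] For each $e\in E$ there is $i$ such that, for all $P\in\F_i$ and
$p\in P$, some word $x$ has $P\cdot x\in\F_i$ and takes the token at $p$ along
$e$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:hard}
Let $K$ be the language of an $S$-spread system. No deterministic acceptor or
\fdfa\ of width $s<S$ is correct for $K$ or for $\Sigma^\omega\setminus K$. In
each case there is a counterexample of length polynomial in $s$, $|X|$ and
$|\Gamma|$.
\end{proposition}

\begin{proof}
By reading whole codes, the automata of the hypothesis induce automata over
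$\Gamma$ on the same states. Let $\D$, with transition function $\delta$, be
induced by the acceptor or by the leading automaton. We find two loops of $\D$
that the hypothesis cannot tell apart, one with a covering thread and one with
no thread.

Consider the graph with an edge $(q,p)\xrightarrow{a}(\delta(q,a),p\cdot a)$
whenever $p\cdot a$ is defined. For a reachable state $q$ and a formation $P$,
let $R(q,P)$ be the set of nodes reachable from $\{q\}\times P$. Choose $q_0$
and $P_0$ so that $R=R(q_0,P_0)$ is minimal under inclusion. Let $B$ be a
maximal strongly connected component of $R$ that has no incoming edge from
$R\setminus B$. A path in $R$ that ends in $B$ therefore lies entirely in $B$.

If $P$ is a formation and $\{q\}\times P\subseteq R$, then $R(q,P)=R$ by
minimality, so $\{q\}\times P$ meets $B$. Applying this at the end of a word
gives the following.
\begin{quote}
$(*)$ If $P$ and $P\cdot x$ are formations and $\{q\}\times P\subseteq R$, then
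for some $p\in P$ the path on $x$ from $(q,p)$ lies in $B$.
\end{quote}

Let $\P$ be induced by the progress \dfa\ of $q_0$, or be a one-state automaton
if the hypothesis is an acceptor. Let $\C$ be the product of $\D$, started at
$q_0$, with $\P$. It has fewer than $S$ states. For a state $c$ of $\C$ let
\[
Y(c)=\bigcup\{P_0\cdot x \mid \C(x)=c\}.
\]
If $q$ is the first component of $c$ then $\{q\}\times Y(c)\subseteq R$. Call
$c$ \emph{rich} if $|Y(c)|>b$.

\emph{Reaching a rich state.} Suppose $Y(c)$ contains $P\in\F_i$. For each
$P'\in\F_i$, the word given by (a) leads from $c$ to a state $c'$ with
$P'\subseteq Y(c')$. A state that is not rich serves at most $\binom bh$ sets
$P'$. By (b), one of these states $c'$ is rich. This applies in particular to
the initial state of $\C$ and $P_0$.

\emph{Required edges.} By (b), the set $Y(c)$ of a rich state contains a member
of every $\F_i$. Given $e\in E$, take such a member $P$ of the family named in
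(c). Applying (c) to each of its $h$ tokens in turn gives a word that maps $P$
to a formation and takes every one of these tokens along $e$. By $(*)$, some
edge of $B$ projects to $e$.

\emph{A word that kills all tokens.} We build a word $z$, starting from
$\epsilon$ and maintaining two properties: $Y(\C(z))$ contains a formation, and
each transition of $\D$ on $z$ from $q_0$ is the projection of an edge of $B$.
While $X\cdot z\neq\emptyset$, append a word that leads to a rich state as
above. If $X\cdot z$ still contains a position $p$, also append $e_{p,\circ}$.
The set $Y$ of a rich state contains a formation that avoids $p$, and this
letter fixes that formation. So by $(*)$ both steps maintain the two properties.
Each round decreases $|X\cdot z|$, so after at most $|X|$ rounds we have
$X\cdot z=\emptyset$.

\emph{The two loops.} Let $c=\C(z)$ and $q=\delta(q_0,z)$. Since $Y(c)$ contains
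a formation, there is $p\in Y(c)$ with $(q,p)\in B$. Choose $p_0\in P_0$ and
$z'$ with $\C(z')=c$ and $p_0\cdot z'=p$. The path on $z'$ from $(q_0,p_0)$ ends
in $B$, so it lies in $B$. Let $y$ label a walk in $B$ from $(q,p)$ to
$(q_0,p_0)$ that uses every edge of $B$. Put $v_0=zy$ and $v_1=z'y$, and choose
$u$ with $\D(u)=q_0$.

Both $v_0$ and $v_1$ loop on $q_0$. Both use exactly those transitions of $\D$
that are projections of edges of $B$, and both lead $\P$ to the same state. So
the hypothesis gives one answer on $(\enc u,\enc{v_0})$ and
$(\enc u,\enc{v_1})$. But $uv_0^\omega$ has no thread, whereas $uv_1^\omega$ has
a covering thread through $p_0$. Hence one of the two pairs is a counterexample.
For the length, note that $|z|\leq|X|(|X|+1)$, that $u$ and $z'$ can be shortest
paths, and that $y$ can consist of one shortest path for each edge of $B$ and
one more.
\end{proof}

\section{Four spread systems}
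\label{sec:systems}

Unless we say otherwise, $\Gamma$ consists of the identity, the moves and the
erasers.

\paragraph*{The line}
Let $X=[1..2h]$, let $\col(p,q)$ be the sign of $q-p$, and let $E=\emptyset$.

\begin{proposition}\label{prop:line}
The line is $2^h$-spread.
\end{proposition}

\begin{proof}
Take $b=h$ and the single family of all $h$-element sets, which has
$\binom{2h}{h}\geq2^h$ members. Any formation is sent to $[1..h]$ by moving its
$i$-th smallest token to $i$, for $i=1,\ldots,h$. These steps can be reversed,
which gives (a). Condition (c) is empty.
\end{proof}

The line is of no use for tables. A thread that visits both ends kills the
tokens on either side of it, and a deterministic automaton can exploit this to
find the thread. The next system has no ends.

\paragraph*{The torus}
Let $\ell=44h^2+1$ and $X=\mathbb{Z}_\ell^2$. For $d\in\mathbb{Z}_\ell$ let
$\sgn(d)$ be the sign of its representative in $(-\ell/2,\ell/2)$, and put
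\[
\col\bigl((x,y),(x',y')\bigr)=\bigl(\sgn(x'-x),\sgn(y'-y)\bigr).
\]
The required edges are the guard edges and the edges $(p,\id)$.

\begin{proposition}\label{prop:torus}
The torus is $2^h$-spread.
\end{proposition}

\begin{proof}
Call an $h$-tuple over $\mathbb{Z}_\ell$ an \emph{arc} if it has integer
representatives $x_1<\cdots<x_h$ with $x_h-x_1<\ell/2$. Two arcs $(x_i)$ and
$(y_i)$ define the \emph{rising} formation $\{(x_i,y_i)\}$ and the
\emph{falling} formation $\{(x_i,-y_i)\}$. These are our two families. For $i<j$
the color from the $i$-th to the $j$-th token is $(+,+)$ in the first and
$(+,-)$ in the second.

(a) One arc can be turned into any other by changing one entry at a time, with
an arc at every step. First lower $x_2,\ldots,x_h$ in this order until the
entries are consecutive. A consecutive arc is shifted by one place by raising
$x_h,\ldots,x_1$ in this order. After fewer than $\ell$ shifts, apply the first
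step in reverse. Each change preserves the colors of the formation, so it is
performed by a move. The two coordinates take at most $2(\ell+1)h\leq|X|$ moves
in total, and the $i$-th token of $P$ goes to the $i$-th token of $P'$.

(b) Let $b=2\ell h$. Split each of the $\ell$ diagonals $\{(x,x+d)\}$ into two
halves, according to whether $x\in[0..(\ell-1)/2]$. Among any $b$ positions, $h$
lie in one half, and these form a rising formation. The diagonals $\{(x,d-x)\}$
give a falling one. Every $h$-element subset of $[0..(\ell-1)/2]$ is an arc, so
each family has at least $\binom{(\ell+1)/2}{h}^2\geq(\ell/2h)^{2h}$ members.
Since $\binom bh\leq(2\mathrm{e}\ell)^h$, the ratio is at least
$(\ell/(8\mathrm{e}h^2))^h\geq2^h$.

(c) For the edge $(p',e_{p',\sigma})$ choose a family in whose formations the
color $\sigma$ does not occur. For $(p',\id)$ choose either family. By the proof
of (a), we can translate $P$ so that the given token arrives at $p'$. The letter
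of the edge then fixes the whole formation.
\end{proof}

\paragraph*{The random graph}
For transition tables every edge has to be required. Let $X$ be the vertex set
of a graph, color distinct pairs as adjacent or nonadjacent, and let $E$ be the
set of all edges of the token system.

\begin{proposition}\label{prop:graph}
For all large $h$, some graph on $k=2^{9h}$ vertices gives a $2^{h^2}$-spread
system.
\end{proposition}

\begin{proof}
We take a graph with two properties.
\begin{enumerate}
\item[(G1)] For disjoint sets $A,A'$ with $|A\cup A'|\leq3h$, at least
$k/2^{3h+1}$ other vertices are adjacent to all of $A$ and to none of $A'$.
\item[(G2)] Every set of at least $2^h$ vertices has edge density between $1/4$
and $3/4$.
\end{enumerate}
By Hoeffding's inequality, a uniformly random graph violates (G1) with
probability at most $(2k+1)^{3h}\exp(-2^{3h-3})$. It violates (G2) with
probability at most $\sum_{y\geq2^h}2k^y\exp(-y(y-1)/16)$. Both bounds tend to
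zero, so the graph exists. Our families are the cliques and the independent sets
of size $h$.

(a) Given cliques $P$ and $P'$, use (G1) to choose, one vertex at a time, a
clique $Z$ of size $h$ outside $P\cup P'$ that is completely joined to
$P\cup P'$. Move the tokens one by one from $P$ to $Z$, and then from $Z$ to
$P'$. They form a clique throughout. This takes $2h$ moves and can realize any
bijection from $P$ to $P'$. Independent sets are symmetric.

(b) Let $b=16^h$. By (G2), a set $Y$ of at least $2^h$ vertices has a vertex
with at least $|Y|/8$ neighbors in $Y$. Passing repeatedly to such a
neighborhood finds a clique of size $h$ in any set of size $b$. By (G1) there
are at least $(k/2^{3h+1})^h/h!$ cliques of size $h$, while
$\binom bh\leq b^h/h!$. The ratio is at least $2^{(2h-1)h}\geq2^{h^2}$. Again
independent sets are symmetric.

(c) Consider an edge $(p',a)$, and let $A$ consist of $p'$ and the at most two
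positions named in $a$. If $a$ is an eraser for the color ``adjacent'', use (G1)
to extend $\{p'\}$ to an independent set $P'$ by $h-1$ vertices outside $A$ that
have no neighbor in $A$. Otherwise extend it to a clique $P'$ by $h-1$ vertices
outside $A$ that are adjacent to all of $A$. In both cases $a$ is defined on all
of $P'$, so $P'\cdot a$ is in the same family as $P'$. Given $P$ in this family
and $p\in P$, move $P$ to $P'$ so that $p$ goes to $p'$, and then apply $a$.
\end{proof}

\paragraph*{The permutation system}
Let $X=[1..2h]$, give all distinct pairs the same color, and let $E=\emptyset$.
Add to $\Gamma$ a letter for each transposition of $X$.

\begin{proposition}\label{prop:perm}
The permutation system is $2^h$-spread. If $K$ is its language, then every
nondeterministic acceptor for $\Sigma^\omega\setminus K$ has at least $2^h$
states.
\end{proposition}

\begin{proof}
The first claim is proved as Proposition~\ref{prop:line}. For the second, let
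$y$ be a word of transpositions that acts as a cycle through all of $X$, and
whose prefixes induce all permutations of $X$. Then
$w=(y\,e_{1,\circ})^\omega$ has no thread. Suppose that $\N$ has fewer than
$2^h$ states and has an accepting run $\rho$ on $\enc w$. We show that $\N$
accepts a word of $K$.

We define $h$-element sets $P_0,P_1,\ldots$, with $P_0$ arbitrary. The images of
$P_i$ under the prefixes of $y$ take all $\binom{2h}h\geq2^h$ values. So the
$(i+1)$-st copy of $y$ factors as $y_1y_2y_3$, where $\rho$ makes a loop on
$\enc{y_2}$ and $P_i\cdot y_1\neq P_i\cdot y_1y_2$. Let $y'=y_1y_2y_2y_3$. As
$y_2y_3$ is a permutation, $P_i\cdot y\neq P_i\cdot y'$. The union of these two
sets thus has $h$ elements other than position $1$, and we take them as
$P_{i+1}$.

Each element of $P_{i+1}$ comes from an element of $P_i$ by $y\,e_{1,\circ}$ or
by $y'e_{1,\circ}$. By K\"onig's lemma we can choose $y$ or $y'$ in each block
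so that the resulting word has a thread. Doubling the corresponding loops of
$\rho$ gives a run on its encoding with the same recurring transitions, and this
run is accepting.
\end{proof}

\section{Informative and respective approximations}
\label{sec:lower}

Fix one of the four systems and an integer $\lambda\geq1$, and let
$r=\lambda|X|$. For a list $\tau:\mathbb{Z}_r\to X$ and a password
$\pi\in\{0,1\}^\lambda$ we define a deterministic acceptor $\A_{\tau,\pi}$ over
$\Sigma$. It follows a single token. When that token dies, it continues from the
next position on the list.

\paragraph*{The core}
The core has \emph{boundary states} $(j,p,\mu)$ and \emph{intermediate states}
$[j,p,i]$. Here $j\in\mathbb{Z}_r$, $p\in X$ and $i\in[1..g-1]$, and the
\emph{mark} $\mu$ is a color or $\bot$. The initial state is a fixed boundary
state. The intermediate states count the zeros of the current code, and a $g$-th
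zero leads to a rejecting sink. When the code of a letter $a$ is completed,
there are two cases.
\begin{itemize}
\item If $p\cdot a$ is defined, the next state is $(j,p\cdot a,\mu)$. The mark
is $\sigma$ if $(p,a)$ is the guard edge $(p,e_{p,\sigma})$, and $\circ$
otherwise.
\item If not, the next state is $(j+1,\tau(j+1),\bot)$. We call this transition
a \emph{jump}.
\end{itemize}
For the random graph we omit the marks.

\paragraph*{The password}
Number the core states from $1$ to $N$. Add a path
$d_1,\ldots,d_{N+\lambda}$ labeled $\$^{N-1}\pi$, and a loop on $\$$ at its last
state $d=d_{N+\lambda}$. The $i$-th core state goes to $d_i$ on $\$$. All
remaining transitions lead to the rejecting sink.

\paragraph*{Acceptance}
For the line and the permutation system we use the co-B\"uchi set consisting of
the sink and the states with mark $\bot$. For the torus we use a Muller table.
Its entries are $\{d\}$ and, for each $j$, the set of all core states with index
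$j$ other than those with mark $\bot$. For the random graph we use a transition
table. Its entries are the loop at $d$ and, for each $j$, the set of all
transitions between core states with index $j$. Finally we delete the
unreachable states.

In every case, a run on $\enc w$ is accepting iff it has finitely many jumps and
the thread that it then follows is covering. For the torus, note that a state
$(j,p,\sigma)$ with $\sigma\neq\circ$ is entered exactly when the guard edge
$(p,e_{p,\sigma})$ is taken. The state $[j,p,g-1]$ is visited exactly when
$(p,\id)$ is taken, and that edge also visits the other states $[j,p,i]$ and
$(j,p,\circ)$. The size of $\A_{\tau,\pi}$ is polynomial in $|X|$ and $\lambda$.
We write $L_{\tau,\pi}$ for its language.

\begin{proposition}\label{prop:class}
For all $\tau$ and $\pi$, the states of $\A_{\tau,\pi}$ accept pairwise
different languages. For the line, the torus and the random graph,
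$L_{\tau,\pi}$ is respective.
\end{proposition}

\begin{proof}
The sink accepts no word. Each $d_i$ accepts exactly one word, and these words
are different. Among words that start with $\$$, the $i$-th core state accepts
only $\$^{N-i+1}\pi\$^\omega$, so the core states differ from each other. Each
of them also accepts a word without $\$$, since the moves let a token reach
every position and take every edge. This proves the first claim.

Let $xu^\omega\in L_{\tau,\pi}$. It suffices to show that the states reached on
$xu^i$ are eventually constant. Indeed each of them determines the next, so they
are then constant once $i$ is at least the number of states. If $\$$ occurs in
$xu^\omega$, the run ends in $d$ and we are done.

Otherwise the word is a sequence of codes. After rotating $u$, which does not
affect the claim, we may assume that $x=\enc{x'}$ and $u=\enc v$. The run
eventually has a constant index $j$ and follows a covering thread. Let $p_i$ be
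its position after $x'v^i$, so that $p_{i+1}=p_i\cdot v$. On the line, $v$
preserves order, so the sequence $(p_i)$ is monotone and eventually constant. In
the other two systems, the thread shifted in time by $|v|$ is again a thread of
$x'v^\omega$. Guard edges are required in these systems, so
Proposition~\ref{prop:unique} gives $p_{i+1}=p_i$ for large $i$. The mark after
$x'v^{i+1}$ is determined by $p_i$ and $v$, so it is eventually constant too.
\end{proof}

\begin{proposition}\label{prop:approx}
Choose $\tau$ and $\pi$ uniformly and independently. For each
$w\in\Sigma^\omega$, the probability that $L_{\tau,\pi}$ and $K$ disagree on $w$
is at most $3|X|^2\,2^{-\lambda}$.
\end{proposition}

\begin{proof}
A word containing $\$$ is not in $K$, and it is accepted for at most one value
of $\pi$. A word without $\$$ that is accepted encodes a word with a covering
thread, so it is in $K$. It remains to consider the encoding of a word with a
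covering thread $(p_t)_{t\geq t_0}$.

If the run has finitely many jumps, then it eventually follows some thread. This
thread is covering, either because $E=\emptyset$ or by
Proposition~\ref{prop:unique}. So we only have to bound the probability of
infinitely many jumps.

Fix an index $j$ and a position $p$, and start the run with these values at time
$t_0$. Its first $r$ jumps read the $r$ distinct entries
$\tau(j+1),\ldots,\tau(j+r)$. Whether the next jump occurs, and its time $t$,
are determined by the entries read so far. The next entry is therefore equal to
$p_t$ with conditional probability $1/|X|$, and in that event there is no
further jump. So this run has infinitely many jumps with probability at most
$(1-1/|X|)^r\leq\mathrm{e}^{-\lambda}$.

The actual values of $j$ and $p$ at time $t_0$ depend on $\tau$, so we take a
union bound over all of them. It gives
$|X|^2\lambda\mathrm{e}^{-\lambda}\leq3|X|^2\,2^{-\lambda}$.
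\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds over a three-letter alphabet, for
each class in Table~\ref{tbl:bounds} and infinitely many $n$. Consider a learner
that uses membership queries and equivalence queries with the permitted
hypotheses. It may know $n$, and may be randomized and computationally
unbounded. Then there are a target of size at most $n$ in the class and a
teacher such that, with probability at least $1/2$, the learner cannot finish
before it asks more than $S(n)$ queries or submits a hypothesis of width at
least $S(n)$.

Moreover, in this event and until that point, each counterexample to a
deterministic acceptor or an \fdfa\ has length polynomial in $n$ and in the
width of that hypothesis.
\end{theorem}

\begin{proof}
For \class{RC} and \class{RP} use the line, regarding a co-B\"uchi condition as
a parity condition where needed. For \class{RM} use the torus, and for
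\class{RT} the random graph. By Proposition~\ref{prop:class} the languages
$L_{\tau,\pi}$ lie in these classes, and so also in \class{IC}, \class{IM} and
\class{IT}, respectively. For \class{IB} and \class{IP} use the permutation
system, and replace $K$ and $L_{\tau,\pi}$ by their complements. This turns the
co-B\"uchi set into a B\"uchi set and leaves the right congruence unchanged.

Let $S=2^{h^2}$ for the random graph and $S=2^h$ otherwise, and put
$\lambda=\lceil\log(6S|X|^2)\rceil$. Let $n$ be the largest size of an acceptor
$\A_{\tau,\pi}$. Then $n=2^{O(h)}$ for the random graph and $n=h^{O(1)}$
otherwise. So $S\geq S(n)$ for a suitable $c$ and all large $h$.

Define an \emph{ideal teacher} that answers according to $K$. By
Section~\ref{sec:systems} and Proposition~\ref{prop:hard}, every permitted
hypothesis of width less than $S$ has a counterexample with respect to $K$. The
ideal teacher returns a fixed one, taken from Proposition~\ref{prop:hard}
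whenever that proposition applies. The teacher for a target $L_{\tau,\pi}$
answers membership queries truthfully. It returns the ideal counterexample when
this is a valid counterexample for the target, and otherwise gives any valid
answer.

Fix the coins of the learner and run it against the ideal teacher. Stop after
$S$ queries, or when it submits a hypothesis of width at least $S$. This run
does not depend on $\tau$ or $\pi$. It involves at most $S$ words, as membership
queries or as counterexamples. By Proposition~\ref{prop:approx}, with
probability at least $1/2$ the language $L_{\tau,\pi}$ agrees with $K$ on all of
them. The interaction with the teacher for $L_{\tau,\pi}$ then coincides with
the ideal one up to that point, and no equivalence query has succeeded. This
holds for every setting of the coins. Hence for some $\tau$ and $\pi$ it holds
with probability at least $1/2$ over the coins.
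\end{proof}

\section{Learning from long counterexamples}
\label{sec:upper}

By Proposition~\ref{prop:approx}, an acceptor with a sufficiently long list
agrees with $K$ on all short lassos. So a learner can force the ideal teacher to
give long counterexamples. We now show that this way out is always available.

\begin{theorem}\label{thm:upper}
Fix an alphabet and one of the ten classes. There is a computationally unbounded
learner that, given $n$, learns every target of size at most $n$ in the class
from membership queries and proper equivalence queries. At all times, the number
and the sizes of its queries are polynomial in $n$ and in the length of the
longest counterexample received so far.
\end{theorem}

\begin{proof}
Let $V$ be the set of languages of size at most $n$ in the class that are
consistent with the answers so far. Initially $|V|\leq2^{O(n^2)}$. The learner
keeps a number $m$, initially $1$. Call a word \emph{short} if it equals
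$uv^\omega$ with $|u|=m$ and $1\leq|v|\leq m$. Every lasso of length at most $m$
is short. Let $f(w)$ be the majority verdict of $V$ on $w$, and let
$\eta=1/(4n^2)$. Each round is as follows.
\begin{enumerate}
\item If $m\geq|V|$, submit the members of $V$ one by one.
\item Otherwise, if at least an $\eta$ fraction of $V$ disagrees with $f$ on
some short word, ask a membership query on that word.
\item Otherwise, submit a language of the class, of size polynomial in $n$ and
$m$, that agrees with $f$ on all short words. If the counterexample is not
short, double $m$.
\end{enumerate}
A membership query or a short counterexample removes at least an $\eta$ fraction
of $V$, which can happen $O(n^4)$ times. After $O(n^2)$ doublings the first case
applies, and it takes at most $m$ queries. Also, $m$ is doubled only after a
counterexample of length greater than $m$. So it remains to construct the
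hypothesis of the third case. It is an automaton that reads polynomially many
letters, keeping a clock, and then enters an accepting or a rejecting sink.

\emph{The prefix.} For words $x,x'$ of the same length $i\leq m$, put
$x\approx x'$ if $f(xyv^\omega)=f(x'yv^\omega)$ whenever $|y|=m-i$ and
$1\leq|v|\leq m$. There are at most $n$ classes for each $i$. Indeed, $n+1$
inequivalent words would be separated by at most $2n^2$ short words. By the
choice of $\eta$ some member of $V$ agrees with $f$ on all of these, and it
would need $n+1$ states. The relation is preserved by appending a letter. So the
automaton can compute the class of the first $m$ letters. Let $x$ be a fixed
representative of this class. The rest of a short input is $v^\omega$, and we
have to compute $f(xv^\omega)$.

\emph{The period.} Take a prime $\gamma$ with $m<\gamma\leq2m$. To test whether
$v^\omega$ has period $\ell\leq m$, compare the letters at times $t+i\gamma$ and
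$t+i\gamma+\ell$ for $i\in[0..m-1]$, where $t$ is the current time. The times
$t+i\gamma$ cover all residues modulo $|v|$, and only one letter is stored at a
time. Testing $\ell=1,2,\ldots$ in turn yields a period $\ell\leq m$.

\emph{The vote.} There are $2^{O(m)}$ short words, and on each of them at least
three quarters of $V$ agree with $f$. By Hoeffding's inequality, there are
$O(m)$ members of $V$ whose majority equals $f$ on all short words. The
automaton evaluates their acceptors one after another and counts the votes. For
each acceptor $\A$, it waits until the number of letters read after the prefix
is a multiple of $\ell$, so that the remaining input is $v^\omega$. It then
simulates $\A$ from the state $\A(x)$. After $n\ell$ letters the simulated run
is on its final cycle. Every further stretch of $n\ell$ letters uses exactly the
recurring transitions. A B\"uchi, co-B\"uchi or parity condition is evaluated in
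one stretch. For a table, we spend one stretch on each pair of an entry and a
state (or transition), checking that it recurs iff it belongs to the entry.

At any moment the automaton stores a constant number of values, each bounded by
a polynomial in $n$ and $m$. So it has polynomial size. After merging equivalent
states, its only cycles are the loops on its at most two sinks. Each of the five
conditions can be put on this automaton, with at most one table entry, and the
language is respective. It therefore belongs to all ten classes.
\end{proof}

\section{Discussion}
\label{sec:discussion}

An informative right congruence gives a language a canonical automaton, but a
teacher can withhold the words that separate its states. The learner is then
left with a language such as $K$, which every small hypothesis of the permitted
kinds gets wrong. Being respective does not prevent this for the co-B\"uchi,
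parity, Muller and transition-table conditions.

Three questions remain. The first is whether \class{RB} admits a similar lower
bound. Our B\"uchi targets advance through their list forever on accepted words,
so they are not respective, and another mechanism would be needed. The second is
whether the bound for transition tables can be raised from quasi-polynomial to
exponential. The third concerns running time. By Theorem~\ref{thm:upper}, a
proof that one of the ten classes is not learnable in time polynomial in the
size of the target and the longest counterexample would have to rest on
computational hardness.

\end{document}
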